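# When Does Online Regularized Regression Settle? Convergence Beyond Contraction, and Oscillations for MCP and SCAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the high-dimensional limit, each coordinate of online regularized linear regression diffuses in a one-dimensional effective potential, at a temperature set by the current mean squared error (MSE). We ask whether the MSE must converge when these potentials are strongly convex. The answer is governed by the ratio of the learning rate $\tau$ to the convexity modulus $\kappa$. The usual contraction argument requires $\tau<2\kappa$. We prove that every solution converges whenever $\tau<4\kappa$, although several stationary states may coexist. The reason is that the dynamics contracts areas in Wasserstein space after it has stopped contracting distances. For the MCP and SCAD penalties with their customary parameters, this covers every stable learning rate. The condition is optimal up to its constant. Once $\tau/\kappa$ is large enough, however small $\tau$ is, these same penalty families admit sparse signals whose learning curves are stably periodic, and others whose learning curves are chaotic. In dimension $n$, the algorithm sustains the periodic oscillation for $e^{cn}$ iterations.

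## I. Introduction

### A. Motivations

Wang, Mattingly and Lu [1] showed that online regression with a separable penalty decouples in high dimensions. Each coordinate performs a noisy descent in its own effective potential. They use the shape of this potential to interpret long runs of the algorithm: a convex potential indicates fast relaxation, and a double well indicates metastability.

One coupling survives in the limit. The noise acting on every coordinate has a variance that depends on the current MSE. The coordinates therefore set their own temperature, and the shape of the potentials alone does not say what this feedback will do. This leads to the question studied here.

*If every effective potential is strongly convex, must the learning curve converge?*

Under this hypothesis the population objective has a unique minimizer and no barriers. Any failure to converge must come from the feedback.

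### B. The Algorithm and Its Scaling Limit

We observe $y_k=\boldsymbol a_k^T\boldsymbol\xi/\sqrt n+w_k$, with independent $\boldsymbol a_k\sim\mathcal N(0,I_n)$ and $w_k\sim\mathcal N(0,\sigma^2)$. The estimate is updated by
$$
\begin{aligned}
\tilde{\boldsymbol x}_k&=\boldsymbol x_k+\tfrac{\tau}{\sqrt n}\big(y_k-\tfrac1{\sqrt n}\boldsymbol a_k^T\boldsymbol x_k\big)\boldsymbol a_k,\\
\boldsymbol x_{k+1}&=\tilde{\boldsymbol x}_k-\tfrac\tau n\Phi'(\tilde{\boldsymbol x}_k).
\end{aligned}\tag{1}
$$
This is the algorithm of [1] with $\varphi=\tau\Phi'$. The effective potential of a coordinate with target value $\xi$ is
$$V_\xi(x)=\tfrac12(x-\xi)^2+\Phi(x).\tag{2}$$
We assume the following throughout.

- **(A.1)** $\Phi$ is Lipschitz, and $\Phi'$ is Lipschitz on each of $(-\infty,0)$ and $(0,\infty)$.
- **(A.2)** $V_0$ is $\kappa$-strongly convex for some $\kappa>0$. The value $\Phi'(0)$ lies between the one-sided derivatives.
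- **(A.3)** $0<\tau<2$ and $\sigma>0$, and all initial laws have finite second moments.

The restriction $\tau<2$ is the stability condition of the unregularized algorithm.

We give one iteration the duration $h=\tau/n$. Let $\mu_t^n$ be the empirical measure of the pairs $(x_k^i,\xi^i)$ at $k=\lfloor t/h\rfloor$, and write $e(\mu)=\langle\mu,(x-\xi)^2\rangle$. The scaling limit $\mu_t$ is the law of $(X_t,\xi)$, where
$$dX_t=-V_\xi'(X_t)\,dt+b_t\,dB_t,\qquad b_t^2=\tau\big(\sigma^2+e(\mu_t)\big).\tag{3}$$
For Lipschitz $\Phi'$ this is [1, Theorem 1] after a change of time unit. Section VI also covers a kink at the origin. We call $t\mapsto e(\mu_t)$ the *learning curve*.

**Example 1 (MCP and SCAD).** For $0<\kappa<1$ and $K\in[1,2]$, let
$$\Phi'(x)=(1-\kappa)\operatorname{sgn}(x)\min\{1,(K-|x|)_+\}.\tag{4}$$
The choice $K=1$ gives the minimax concave penalty (MCP) [2] with parameter $\gamma=1/(1-\kappa)$. The choice $K=2-\kappa$ gives SCAD [3] with $a=1+1/(1-\kappa)$. Other penalty levels follow by rescaling $x$, $\xi$ and $\sigma$. Assumptions (A.1) and (A.2) hold.

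### C. Contributions and Paper Outline

We prove convergence for $\tau<4\kappa$, construct periodic and chaotic learning curves for $\tau\ge C_0\kappa$, and transfer the periodic ones to the finite-dimensional algorithm. Section II states the results, and Section III explains the mechanisms. The proofs occupy Sections IV–VI, with three auxiliary lemmas in the Appendix.

*Notation:* $\pi$ is the law of $\xi$, and $W_2$ is the quadratic Wasserstein distance. For random variables, $\|\cdot\|$ is the $L^2$ norm. The positive constants $c,C$ may change from line to line. We write $A\asymp B$ when $cB\le A\le CB$. By the *linear equation* we mean the SDE in (3) with a prescribed deterministic amplitude $b_t$.

## II. Summary of Main Results

### A. The Contractive Regime: A Warm-Up

Let $(X,\xi)$ and $(\tilde X,\tilde\xi)$ solve the linear equation with amplitudes $b,\tilde b$ and the same Brownian motion. Itô's formula and (A.2) give
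$$\tfrac{d}{dt}\|X-\tilde X\|^2\le-2\kappa\|X-\tilde X\|^2+2\|X-\tilde X\|\,\|\xi-\tilde\xi\|+(b-\tilde b)^2.\tag{5}$$
If the amplitudes are those of (3), then
$$|b-\tilde b|\le\sqrt\tau\,\|(X-\xi)-(\tilde X-\tilde\xi)\|.\tag{6}$$
The linear equation has a monotone drift of linear growth and is well posed. Picard iteration on $b$, using (5) and (6), shows that (3) defines a $W_2$-continuous semiflow. Moreover,
$$\tfrac{d}{dt}e\le-(2-\tau)e+2\|\Phi'\|_\infty\sqrt e+\tau\sigma^2,\tag{7}$$
so $\{e\le R\}$ is forward invariant for large $R$.

In a stationary state, $X$ given $\xi$ has the Gibbs density proportional to $e^{-V_\xi/\theta}$. Let $\mathcal E(\theta)$ be the MSE of this law. The temperature must solve
$$2\theta/\tau=\sigma^2+\mathcal E(\theta).\tag{8}$$

For $\xi=\tilde\xi$, the right-hand side of (5) is at most $(\tau-2\kappa)\|X-\tilde X\|^2$. Thus for $\tau<2\kappa$ each $\pi$ has a unique stationary state, and this state attracts all solutions.

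### B. Convergence Beyond Contraction

**Theorem 1.** *Suppose that $\tau<4\kappa$. For every signal distribution and every initial law, $\mu_t$ converges in $W_2$ to a stationary state. In particular, the learning curve converges.*

**Remark 1.** If $\kappa\ge1/2$, the theorem covers all $\tau<2$. This includes MCP with $\gamma\ge2$ and SCAD with $a\ge3$, and hence the customary values $\gamma=3$ and $a=3.7$.

**Example 2 (Several stationary states).** No argument that contracts distances can prove Theorem 1. Take the penalty (4) with $\kappa\ge1/2$, and let $\xi=0$. Integration by parts gives $\mathcal E(\theta)=\theta-\mathbf E[X\Phi'(X)]$. The expectation is positive and tends to zero as $\theta\to\infty$, so $\mathcal E'(\theta_1)>1$ for some $\theta_1$.

Choose $\tau\in(2/\mathcal E'(\theta_1),2)$ and $\sigma^2=2\theta_1/\tau-\mathcal E(\theta_1)>0$. The function $2\theta/\tau-\sigma^2-\mathcal E(\theta)$ is negative near zero, is positive at infinity, and crosses zero downward at $\theta_1$. So (8) has at least three solutions.

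### C. Periodic and Chaotic Learning Curves

**Theorem 2.** *For every $\rho\in(0,1)$ there is a constant $C_0$ with the following property. Let $\Phi$ be given by (4), and let $C_0\kappa\le\tau<2$. For each of the statements below, there are a noise level $\sigma>0$ and a four-point signal distribution with $\pi(\{0\})\ge1-\rho$ for which it holds.*

*(i) Equation (3) has a periodic solution whose learning curve $\bar e_t$ is not constant. If $\mu_0$ has signal distribution $\pi$ and is sufficiently $W_2$-close to this orbit, then $e(\mu_t)-\bar e_{t+\phi}\to0$ exponentially fast for some phase $\phi$.*

*(ii) Equation (3) has a compact invariant set on which it is topologically equivalent to a suspension of the full shift on two symbols. Distinct points of this set have distinct learning curves.*

The next result concerns the algorithm itself. Write $e_t^n=e(\mu_t^n)$.

**Theorem 3.** *In the setting of Theorem 2(i), let $T_0$ be the period. For every $\delta>0$ there is $\delta'>0$ such that the following holds. Suppose that the deterministic initial measures $\mu_0^n$ converge in $W_2$ to a law within distance $\delta'$ of the periodic orbit. Then for some $c>0$ and all large $n$, with probability at least $1-e^{-cn}$,*
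$$\sup_{t_0\le e^{cn}}\ \inf_\phi\ \sup_{0\le t\le T_0}\big|e^n_{t_0+t}-\bar e_{\phi+t}\big|\le\delta .$$

**Remark 2.** The oscillation has an amplitude independent of $n$ and a period of order $n$ iterations. Theorem 3 allows the signal distribution to differ slightly from $\pi$, so exact atoms are not needed. The construction is local, however. It gives a small amplitude and makes no claim about the initialization $\boldsymbol x_0=0$. We also do not determine the best constant between $4$ and $C_0$.

### D. Connections to Prior Work

The limit theorem of [1] concerns bounded time intervals. For quadratic objectives, the limiting risk solves a linear Volterra equation [4], which has no counterpart for (4). In fixed dimension, constant-step stochastic gradient descent is commonly analyzed by contraction to an invariant law [5]. Theorem 3 is compatible with ergodicity at fixed $n$, since the phase may drift.

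Global convergence for McKean–Vlasov equations is usually obtained from contraction [6], [7] or from a gradient structure [8]. Theorem 1 uses neither. Periodic solutions of other mean-field models go back to Scheutzow [9]. Characteristic functions like the one in Section V are used for local stability and Hopf bifurcation in [10], [11].

Three ideas in the proofs come from elsewhere. Smith [12] and Li and Muldowney [13] deduced convergence from area contraction for smooth finite-dimensional flows, using the closing lemma. Our semiflow is infinite-dimensional and only known to be Lipschitz, and we replace that lemma by a telescoping use of Stokes' formula. The route to chaos through a triple zero eigenvalue is due to Arneodo et al. [14]; see also [15]. The pathwise comparison in Section VI follows Tanaka's approach to mean-field limits [16].

## III. Main Ideas and Insights

### A. A Scalar Feedback Stretches Only One Direction

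Strong convexity shrinks the squared length of every perturbation at rate $2\kappa$. The feedback can enlarge it at rate $\tau$. The feedback passes through the single number $b_t$, however, so at each instant it acts on only one direction. The squared area spanned by two perturbations therefore loses at rate $4\kappa$ and gains at rate at most $\tau$. A closed orbit cannot exist if every surface spanning it keeps shrinking.

### B. Heating Can Raise or Lower the Error

For small $\kappa$, the potential given by (4) is almost linear on $[K-1,K]$. At low temperature, a coordinate with $\xi$ close to $K$ behaves like a Brownian motion with drift, confined to this interval.

If $\xi$ is slightly above $K$, the drift points toward the target, and heating increases the error. If $\xi$ is slightly below $K$, the drift points away from the target, and heating decreases the error. In both cases, a stronger drift gives a faster response.

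Three signal values can thus supply a fast positive feedback, a slower negative feedback, and a still slower positive feedback. We balance them so that the linearized equation has a triple zero eigenvalue and is otherwise stable.

## IV. Convergence by Contraction of Areas

### A. Quantile Coordinates

Fix $\pi$, and choose $R\ge e(\mu_0)$ so that $\{e\le R\}$ is forward invariant. Represent a law by its conditional quantile function $m(u,\xi)$. The state space becomes the bounded convex set
$$\mathcal Q=\{m\in L^2(du\otimes\pi):\ m(\cdot,\xi)\text{ is nondecreasing},\ \|m-\xi\|^2\le R\}.$$
Monotone couplings are optimal on the line. Hence, if $(X,\xi)$ and $(\tilde X,\xi)$ are represented by $m$ and $\tilde m$, then $\|m-\tilde m\|\le\|X-\tilde X\|$. By (5) and (6), the time-one map $S:\mathcal Q\to\mathcal Q$ is Lipschitz.

A Lipschitz map $\Sigma$ from the unit disc to a Hilbert space is differentiable almost everywhere. Its area is $\int\sqrt{\det G}$, where $G$ is the Gram matrix of its two partial derivatives. For Lipschitz functions $P,Q$ on $\mathcal Q$, Stokes' formula on the disc gives
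$$\Big|\oint_{\partial\Sigma}P\,dQ\Big|\le\operatorname{Lip}(P)\operatorname{Lip}(Q)\operatorname{Area}(\Sigma).\tag{9}$$

### B. Two Estimates

**Lemma 1.** *For every Lipschitz disc $\Sigma$ in $\mathcal Q$,*
$$\operatorname{Area}(S\circ\Sigma)\le e^{(\tau-4\kappa)/2}\operatorname{Area}(\Sigma).$$

*Proof.* For each point $v$ of the disc, solve (3) from $X_0^v=\Sigma(v)(U,\xi)$, using the same uniform variable $U$, signal $\xi$ and Brownian motion. Put
$$\Delta_t=e^{\kappa t}\|X_t^v-X_t^{v'}\|,\qquad\delta_t=e^{\kappa t}|b_t^v-b_t^{v'}|.$$
By (5), (6) and Grönwall's inequality, for $s\le u\le t$,
$$\Delta_t^2\le\Delta_s^2+\int_s^t\delta_u^2\,du,\qquad\delta_u^2\le\tau e^{\tau(u-s)}\Delta_s^2 .$$

For almost every $v$, the map $v\mapsto X_t^v\in L^2$ is differentiable for all rational $t$, and $v\mapsto b_u^v$ is differentiable for almost all $u$. Fix such a $v$. Let $G_t$ be the Gram matrix of $v\mapsto e^{\kappa t}X_t^v$, and let $\beta_u=e^{\kappa u}\nabla_vb_u^v$. Passing to derivatives by dominated convergence gives, as quadratic forms and for rational $s<t$,
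$$G_t\le G_s+\int_s^t\beta_u\beta_u^T\,du,\qquad\beta_u\beta_u^T\le\tau e^{\tau(u-s)}G_s .$$

If $G_s$ is invertible, the second inequality says that $\beta_u^TG_s^{-1}\beta_u\le\tau e^{\tau(u-s)}$. Since $\det(I+M)\le e^{\operatorname{tr}M}$ for $M\ge0$, we obtain
$$\det G_t\le\det G_s\cdot\exp\big(e^{\tau(t-s)}-1\big).$$
This also holds for singular $G_s$, because $G_t\le CG_s$. Multiplying over finer and finer partitions of $[0,1]$ gives $\det G_1\le e^\tau\det G_0$.

Passing from $X_1^v$ to its quantile function does not increase distances. The Gram matrix of $S\circ\Sigma$ is therefore at most $e^{-2\kappa}G_1$, which proves the claim. ∎

**Lemma 2.** *Every orbit $t\mapsto m(t)\in\mathcal Q$ is Lipschitz on $[1,\infty)$.*

*Proof.* For $\lambda\in[0,1]$, solve
$$dY_u^\lambda=-\lambda^2V_\xi'(Y_u^\lambda)\,du+\lambda\sqrt{\tau(\sigma^2+\|Y_u^\lambda-\xi\|^2)}\,dB_u$$
from $Y_0^\lambda=X_0$. By Brownian scaling, $(Y_1^\lambda,\xi)$ has law $\mu_{\lambda^2}$. Both $\|V_\xi'(Y^\lambda)\|$ and the amplitude are bounded in terms of $R$. Monotonicity of $V_\xi'$ and (6) then give
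$$\tfrac d{du}\|Y^\lambda-Y^{\lambda'}\|^2\le C\|Y^\lambda-Y^{\lambda'}\|^2+C|\lambda-\lambda'|^2 .$$
Thus $\|m(t)-m(s)\|\le C|\sqrt t-\sqrt s|$ on $[0,1]$, uniformly over $m(0)\in\mathcal Q$. To bound increments near a later time $t$, restart the orbit at $t-1/2$. ∎

### C. Proof of Theorem 1

After a shift of time, the orbit is Lipschitz on $[0,\infty)$. We first show that $\int_0^NP(m(t))\,dQ(m(t))$ is bounded in the integer $N$, for all Lipschitz $P,Q$.

Let $l_j$ be the straight segment from $m(j)$ to $m(0)$. Define a closed curve $c_j$ in three pieces: the orbit from $m(0)$ to $m(1)$, then the curve $Sl_j$ backward from $m(1)$ to $m(j+1)$, and then $l_{j+1}$. These curves have uniformly bounded lengths. The cones over them with vertex $m(0)$ lie in $\mathcal Q$ and have uniformly bounded areas. Lemma 1 and (9) give
$$\Big|\oint_{S^ic_j}P\,dQ\Big|\le Ce^{-i(4\kappa-\tau)/2}.$$
In the following sum the images of the segments telescope, and $l_0$ is a point:
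$$\sum_{j=0}^{N-1}\oint_{S^{N-1-j}c_j}P\,dQ=\int_0^NP(m(t))\,dQ(m(t))+\int_{l_N}P\,dQ .$$
The left-hand side is bounded by a geometric series, and the last integral is bounded. This proves the claim.

Now take $f\in C_c^\infty(\mathbb R^2)$ with $\partial_xf(0,\xi)=0$ for all $\xi$, and set
$$Q(\mu)=\langle\mu,f\rangle,\qquad P(\mu)=\Big\langle\mu,\,-V_\xi'\,\partial_xf+\tfrac\tau2(\sigma^2+e(\mu))\,\partial_x^2f\Big\rangle.$$
By (A.1), the function $V_\xi'\partial_xf$ is Lipschitz. So $P$ and $Q$ are Lipschitz on $\mathcal Q$ and continuous in $W_2$. Itô's formula gives $\frac d{dt}Q(\mu_t)=P(\mu_t)$, and the claim yields
$$\int_0^\infty P(\mu_t)^2\,dt<\infty.$$
By Lemma 2, $P(\mu_t)\to0$.

Variation of constants writes $X_t-\xi$ as the sum of $e^{-t}(X_0-\xi)$, a bounded term and a Gaussian term of bounded variance. The orbit is therefore precompact in $W_2$. Its limit set is nonempty, connected and forward invariant, and every such $P$ vanishes on it. Each $\langle\mu_t,f\rangle$ is thus constant along solutions in the limit set. Our test functions are dense in $C_0(\mathbb R^2)$, so all limit points are stationary.

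Finally, $V_\xi(\xi+z)-V_\xi(\xi)=z^2/2+O(|z|)$ uniformly in $\xi$, so $\mathcal E$ is real analytic on $(0,\infty)$. Equation (8) fails for $\theta<\tau\sigma^2/2$. It therefore has finitely many solutions with $\mathcal E\le R$, and the connected limit set is a single point. ∎

## V. Oscillations for MCP and SCAD: Proofs and Technical Details

### A. The Construction

Let $\alpha_1,\alpha_2,\alpha_3$ be nonzero constants, to be chosen in Proposition 1. For a small $\omega>0$, put $\theta_0=\omega\tau/2$. The signal takes the values
$$\xi_0=0,\qquad\xi_j=K+\alpha_j\theta_0\quad(j=1,2,3)$$
with probabilities $\omega r_j$. The free parameter is $r=(r_1,r_2,r_3)$, and $r_0=1/\omega-r_1-r_2-r_3$.

Set $y=K-x$, $s=\theta_0t$, $d_j=\xi_j-K$ and
$$U_j(y)=\big[V_{\xi_j}(K-y)-V_{\xi_j}(K)\big]/\theta_0.$$
Equation (3) becomes
$$dY_j=-U_j'(Y_j)\,ds+\sqrt{2D}\,dB_s,\qquad D=\frac{\sigma^2}\omega+\sum_{j=0}^3r_j\mathbf E(Y_j+d_j)^2.\tag{10}$$
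Note that $e=\omega D-\sigma^2$.

Let $\mathcal E_j(D)$ be the mean of $(y+d_j)^2$ under the density proportional to $e^{-U_j/D}$, and let $p_j$ be this density at $D=1$. We make $(p_j)$ stationary by choosing
$$\sigma^2=\omega\Big(1-\sum_jr_j\mathcal E_j(1)\Big).\tag{11}$$

In this section, *the limit* means $\omega\to0$ and $\kappa/\theta_0\to0$, with the $\alpha_j$ fixed and with $\tau\in(0,2)$ and $K\in[1,2]$ varying arbitrarily. For $j\ge1$, (4) gives
$$
U_j'(y)-\alpha_j\ \begin{cases}=y/\theta_0,&y<0,\\=\kappa y/\theta_0,&0<y<1,\\\ge(y-1)/\theta_0,&y>1.\end{cases}\tag{12}
$$
Hence $p_j$ tends to the density $p^{\alpha_j}$, where $p^\alpha\propto e^{-\alpha y}$ on $[0,1]$. By dominated convergence,
$$\mathcal E_j(D)\to\frac{2D^2}{\alpha_j^2}-\frac{1+2D/\alpha_j}{e^{\alpha_j/D}-1},\tag{13}$$
together with two derivatives near $D=1$.

For $j=0$, substitute $x=\theta_0v$. The function $[V_0(\theta_0v)-V_0(0)]/\theta_0$ tends to $|v|$ and is at least $|v|/2$. So $\mathcal E_0$ and its first two derivatives are $O(\theta_0^2)$. They vanish in the limit even after multiplication by $r_0\le1/\omega$.

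### B. The Linear Response

Write the distribution function of $Y_j$ as that of $p_j$ plus a perturbation $f_j\in L^2(1/p_j)$. On this space, the form $a(f)=\int(f')^2/p_j$ defines the self-adjoint operator $H_jf=-f''-U_j'f'$. Let $\mathcal H$ be the direct sum of the four spaces, $H$ the direct sum of the operators, and $\mathcal V$ the form domain. The Fokker–Planck equation of (10) is
$$\partial_sf=-Hf+\ell(f)\,(p'+f''),\tag{14}$$
where
$$\ell(f)=D-1=-2\sum_jr_j\int(y+d_j)f_j\,dy$$
is a bounded functional on $\mathcal H$. Lemma 5 shows that $H$ has compact resolvent and that, in each component,
$$a(f)\ge\int p\,\big[(f/p)'\big]^2,\qquad a(f)\ge\frac{\|f\|_{\mathcal H}^2}{12\operatorname{Var}(p)}.\tag{15}$$
The first inequality shows that $f\mapsto f''$ maps $\mathcal V$ to $\mathcal V'$ with norm at most one, when $\mathcal V$ carries the norm $a^{1/2}$.

Close to the limit, $\mathcal E_j(1)\le2$ and so $H\ge1/24$. The linearization $A=-H+p'\ell$ is a rank-one perturbation of $-H$. By the Weinstein–Aronszajn formula, its eigenvalues in $\operatorname{Re}z>-1/48$, with algebraic multiplicity, are the zeros of
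$$\chi(z)=1-\sum_{j=0}^3r_jG_j(z),\qquad G_j(z)=-2\int(y+d_j)(z+H_j)^{-1}p_j'\,dy.\tag{16}$$
Differentiating the stationary equation in $D$ shows that $G_j(0)=\mathcal E_j'(1)$.

To describe the limit of $G_j$, let $Y\sim p^\alpha$, and let $T$ be the exit time of $Y-\alpha s+\sqrt2B_s$ from $(0,1)$. Define
$$J_m^\alpha(z)=2|\alpha|\,\mathbf E\Big[Y\int_0^Te^{-zs}\frac{(T-s)^m}{m!}\,ds\Big].$$
Integration by parts gives
$$J_m^\alpha(z)=J_m^\alpha(0)-zJ_{m+1}^\alpha(z).\tag{17}$$

**Lemma 3.** *In the limit, uniformly on $\operatorname{Re}z\ge-1/50$, we have $r_0G_0\to0$ and $G_j\to\operatorname{sgn}(\alpha_j)J_0^{\alpha_j}$ for $j=1,2,3$.*

*Proof.* Drop the index, and put $\psi=(z+H)^{-1}[(y+d)p]$. Symmetry of $H$ and integration by parts give $G(z)=2\int p\,(\psi/p)'$. The squared norm of $(y+d)p$ is $\mathcal E=\mathcal E(1)\ge\operatorname{Var}(p)$. By (15) and the spectral theorem, for $\operatorname{Re}z\ge-1/48$,
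$$|G(z)|\le2a(\psi)^{1/2}\le2\sqrt{\mathcal E}\sup_{\lambda\ge1/(12\mathcal E)}\frac{\sqrt\lambda}{|z+\lambda|}\le\frac{C\mathcal E}{\sqrt{1+\mathcal E|z|}}.$$
This proves the claim for $j=0$. For $j\ge1$, this bound and Vitali's theorem reduce the claim to convergence at each real $z>0$.

The functions $\psi$ are bounded in $H^1(0,1)$. Let $\varepsilon\to0$ be the mass of $p$ outside $[0,1]$. By the Cauchy–Schwarz inequality, $\psi(0)$, $\psi(1)$ and the part of $\int p(\psi/p)'$ outside $[0,1]$ are all at most $\sqrt{\varepsilon a(\psi)}$ in absolute value. By (12), $\psi$ converges weakly to the unique solution of
$$z\psi-\psi''-\alpha\psi'=yp^\alpha,\qquad\psi(0)=\psi(1)=0.$$
Since $p(\psi/p)'=\psi'+U'\psi$, we get $G(z)\to2\alpha\int_0^1\psi$. The last display is the forward resolvent equation of the diffusion killed at time $T$. Hence $\int_0^1\psi=\mathbf E[Y\int_0^Te^{-zs}ds]$. ∎

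### C. A Triple Zero Eigenvalue

Lemma 6 gives, for $m=1,2,3$ and $\operatorname{Re}z\ge0$,
$$|J_m^\alpha(z)|\asymp\frac{J_0^\alpha(0)\,\alpha^{-2m}}{1+|z|/\alpha^2},\tag{18}$$
with absolute constants, provided that $\alpha=1$ or $|\alpha|$ is large.

**Proposition 1.** *The $\alpha_j$ can be chosen so that, close to the limit, there is a parameter $r^*$ in a fixed compact subset of $(0,\infty)^3$ with the following properties.*

*(a) At $r^*$, the function $\chi$ has a zero of order three at $0$ and no other zero in $\operatorname{Re}z\ge0$.*

*(b) The affine map $r\mapsto(\chi(0),\chi'(0),\chi''(0))$ is invertible.*

*(c) At $r^*$, the right-hand side of (11) is positive and $\sum_jr_j\mathcal E_j''(1)\ne0$.*

*Proof.* Take $\alpha_1=1/\eta$, $\alpha_2=-1/\sqrt\eta$ and $\alpha_3=1$, with $\eta$ small. We first work at the limit. Put
$$I_{jm}=r_jJ_m^{\alpha_j},\qquad S_m=I_{1m}-I_{2m}+I_{3m},$$
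so that $\chi=1-S_0$. By (17), $\chi$ vanishes to order at least three exactly when $S_0(0)=1$ and $S_1(0)=S_2(0)=0$.

Write $I_{10}(0)=g_1$, $I_{20}(0)=\eta g_2$ and $I_{30}(0)=\eta^3g_3$. By (18), these conditions read
$$
\begin{aligned}
g_1-\eta g_2+\eta^3g_3&=1,\\
c_{11}g_1-c_{21}g_2+\eta c_{31}g_3&=0,\\
\eta c_{12}g_1-c_{22}g_2+c_{32}g_3&=0,
\end{aligned}
$$
with positive coefficients $c_{jm}\asymp1$. The system is triangular up to $O(\eta)$. It is therefore invertible, and its solution satisfies $g_j\asymp1$ and $g_1=1+O(\eta)$.

For this solution, $\chi=zS_1=-z^2S_2=z^3S_3$, and
$$|I_{1m}|\asymp\frac{\eta^{2m}}{1+\eta^2|z|},\qquad|I_{2m}|\asymp\frac{\eta^{m+1}}{1+\eta|z|},\qquad|I_{3m}|\asymp\frac{\eta^3}{1+|z|}.$$
In each of the following parts of the right half-plane, one term exceeds the other two by a factor of at least $c\eta^{-1/2}$:

- For $|z|\le\eta^{-1/2}$, the term $I_{33}$ dominates $S_3$.
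- For $\eta^{-1/2}\le|z|\le\eta^{-3/2}$, the term $I_{22}$ dominates $S_2$.
- For $|z|\ge\eta^{-3/2}$, the term $I_{11}$ dominates $S_1$.

This proves (a) and (b) at the limit.

Lemma 6 also gives $r_1\sim\alpha_1^2/4$, $r_2=O(\sqrt\eta)$ and $r_3=O(\eta^3)$. By (13), as $\eta\to0$,
$$\sum_jr_j\mathcal E_j(1)\to\tfrac12,\qquad\sum_jr_j\mathcal E_j''(1)\to1.$$
This proves (c) at the limit. Now fix $\eta$.

By Lemma 3, the system $\chi(0)=\chi'(0)=\chi''(0)=0$ remains invertible close to the limit, and its solution $r^*$ converges. Property (c) persists by (13). Property (a) persists by uniform convergence and Hurwitz's theorem, since the limiting $\chi$ tends to $1$ at infinity. ∎

The limit was taken along arbitrary sequences. So there is $\delta_0>0$ such that Proposition 1 holds whenever $\omega\le\delta_0$ and $\kappa/\theta_0\le\delta_0$. Fix such an $\omega$, small enough that $\omega(r_1+r_2+r_3)<\rho$ on the compact set of Proposition 1, and put $C_0=2/(\omega\delta_0)$. From now on $\tau,\kappa,K$ are fixed as in Theorem 2.

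### D. Reduction to Three Dimensions

By Lions' theorem on coercive parabolic problems, the linearization of (14) is uniquely solvable in
$$L^2(0,1;\mathcal V)\cap H^1(0,1;\mathcal V')\subset C([0,1];\mathcal H).$$
The nonlinear term is a continuous quadratic map from this space to $L^2(0,1;\mathcal V')$. By the implicit function theorem, small solutions depend smoothly on $f(0)$ and $r$, and on a small $L^\infty$ forcing added to $\ell(f)$. Treating the time scale as a further parameter gives joint smoothness for $s>0$.

We apply the center manifold theorem for smooth semiflows [17, Theorem 2.7], with its invariant foliation [18], regarding $r$ as a constant extra variable. The spectral hypothesis requires a finite-dimensional neutral part and an exponentially stable remainder. It holds by Proposition 1(a), because $A$ is sectorial with compact resolvent. For $r$ near $r^*$ we obtain a locally invariant three-dimensional manifold $\mathcal M_r\ni0$ with these properties:

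- It is $C^6$ jointly with $r$, and at $r^*$ it is tangent to the generalized null space of $A$.
- It contains all small equilibria.
- For each small $f(0)$ there is a solution $g$ on $\mathcal M_r$ such that, as long as $g$ stays small,
$$\|f(s)-g(s)\|_{\mathcal H}\le Ce^{-cs}\operatorname{dist}(f(0),\mathcal M_r).\tag{19}$$

**Proposition 2.** *There is $q\ne0$ with the following property. For any $(a_0,a_1,a_2)\in\mathbb R^3$ and small $\varepsilon>0$, one can choose $r$ near $r^*$ so that the substitution $D(s)=1+\varepsilon^3u(\varepsilon s)/q$ turns the flow on $\mathcal M_r$ into*
$$u'''+a_2u''+a_1u'+a_0u=u^2+O(\varepsilon).\tag{20}$$
*The remainder is $O(\varepsilon)$ in $C^1$ on bounded sets of $(u,u',u'')$.*

*Proof.* Put $v=D-1=\ell(f)$. On the generalized null space of $A$, the common kernel of $\ell,\ell A,\ell A^2$ is $A$-invariant. If it were nonzero, it would contain some $f\ne0$ with $Af=0$ and $\ell(f)=0$. This would give $Hf=0$, contradicting (15).

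Hence $(v,v',v'')$ are local coordinates on $\mathcal M_r$, and
$$v'''+\nu_2v''+\nu_1v'+\nu_0v=N(v,v',v'';r),$$
where $N$ vanishes to second order at the origin. The roots of $z^3+\nu_2z^2+\nu_1z+\nu_0$ are the three small zeros of $\chi$. Near $z=0$, the function $\chi$ is therefore this cubic times a nonvanishing factor. By Proposition 1(b), $r\mapsto\nu$ is a local diffeomorphism.

Let $q=\frac12\partial_v^2N(0;r^*)$. The Gibbs densities at a temperature $D$ near $1$ define a small element of $\mathcal H$. This element is an equilibrium exactly when
$$D-1=\sum_jr_j\big(\mathcal E_j(D)-\mathcal E_j(1)\big).$$
Take $\nu_1=\nu_2=0$ and let $\nu_0\to0$ through nonzero values. Since $|\chi(0)|\asymp|\nu_0|$, Proposition 1(c) gives a second root with $|v|\asymp|\nu_0|$. This equilibrium lies on $\mathcal M_r$, so $\nu_0v=(q+o(1))v^2$. It follows that $q\ne0$.

Finally, choose $\nu_j=\varepsilon^{3-j}a_j$ and apply Taylor's formula to $N$. ∎

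By Lemma 7, every solution on $\mathcal M_r$ that stays small for all $s\in\mathbb R$ represents probability laws and solves (10).

### E. Proof of Theorem 2

*Part (ii).* Wilczak [19] proved, with computer assistance, that the Michelson equation $y'''+y'+y^2/2=c^2$ has Shilnikov homoclinic orbits to its equilibria $\pm\sqrt2c$ for certain $c>0$. The substitution $y=\sqrt2c-2u$ gives (20) at $\varepsilon=0$, with $(a_0,a_1,a_2)=(\sqrt2c,1,0)$.

The origin has one real eigenvalue $-\lambda<0$ and a complex pair with real part $\lambda/2<\lambda$. Shilnikov's theorem [20] therefore yields a suspended hyperbolic horseshoe. Such a set persists under $C^1$-small perturbations, so it is present on $\mathcal M_r$ for small $\varepsilon$. Convergence of laws in $\mathcal H$ implies convergence in $W_2$, so the two topologies agree on this compact set. The learning curve determines $(v,v',v'')$, and hence the point. This proves (ii).

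*Part (i).* Take $a_1=a_2=1$ and $a_0=1+\lambda$. Let $P(z)=(z+1)(z^2+1)$. At $\lambda=0$ the eigenvalues are $-1$ and $\pm i$, and the root $i$ moves with velocity $-1/P'(i)=(1+i)/4$.

For an oscillation of complex amplitude $Z$, the second-order terms of $u$ are $2|Z|^2/P(0)$, and $Z^2e^{2it}/P(2i)$ with its conjugate. The cubic coefficient of the Hopf normal form is thus
$$\frac1{P'(i)}\Big(\frac4{P(0)}+\frac2{P(2i)}\Big)=-\frac{27+31i}{30}.$$
Its real part is negative. By Hopf's theorem [17], there is a hyperbolic attracting cycle for small $\lambda>0$. It persists for small $\varepsilon$ and gives a cycle $\Gamma\subset\mathcal M_r$ with a nonconstant learning curve $\bar e$.

Stability in $W_2$ requires a further argument, since a law that is $W_2$-close to $\Gamma$ need not belong to $\mathcal H$. We use the following lemma.

**Lemma 4.** *Let $\bar\nu_t$ start on the periodic orbit and solve (3) with $\sigma^2$ replaced by $\sigma^2+\zeta_t$. Suppose that $\zeta$ is measurable and that $\delta=\sup|\zeta|$ is small enough. Then for every $t_0$ there is a phase $\phi$ with*
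$$\sup_{0\le t\le T_0}|e(\bar\nu_{t_0+t})-\bar e_{\phi+t}|\le C\delta.$$
*If $\zeta$ also decays exponentially, then so does $e(\bar\nu_t)-\bar e_{t+\phi}$ for a single phase $\phi$.*

*Proof.* By Lemma 7, $\bar\nu$ is described by (14) with $\ell(f)$ replaced by $\ell(f)+\zeta/\omega$. By (19) and the hyperbolicity of $\Gamma$, there is a time $T_1$ in which the unforced flow halves every small distance to $\Gamma$. Let $\Delta_i$ be the distance of the forced solution to $\Gamma$ at time $iT_1$. Lipschitz dependence on the forcing gives
$$\Delta_{i+1}\le\tfrac12\Delta_i+C\sup_{[iT_1,(i+1)T_1]}|\zeta|.$$
Hence $\Delta_i\le C\delta$. Comparing with the solution started at the nearest point of $\Gamma$ proves the first claim.

If $\zeta$ decays exponentially, then so does $\Delta_i$. Since $\Gamma$ is a regular closed curve, the successive phase corrections also decay exponentially and can be summed. ∎

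Now let $\mu_0$ have signal distribution $\pi$ and be $W_2$-close to a point of the orbit. As $\pi$ has finite support, the conditional laws are also close. We can therefore couple the two laws with $\xi=\tilde\xi$ and with $\|X_0-\tilde X_0\|$ small.

Let $\tilde X$ solve the linear equation with the amplitude $b_t$ of $X$, and call the law of $(\tilde X_t,\xi)$ $\bar\nu_t$. By (5),
$$\|X_t-\tilde X_t\|\le e^{-\kappa t}\|X_0-\tilde X_0\|.$$
Together with (7), this shows that $\zeta_t=e(\mu_t)-e(\bar\nu_t)$ is small and decays exponentially. The law $\bar\nu_t$ solves the forced equation of Lemma 4 with exactly this $\zeta$. This proves (i). ∎

## VI. The Algorithm over Exponentially Long Times

We compare the algorithm with a diffusion driven by the algorithm's own learning curve. For a fixed realization, let $\nu_t$ be the law of the solution of the linear equation with initial law $\mu_0$ and $b_t^2=\tau(\sigma^2+e_t^n)$. Let $T_R$ be the first time at which $e_t^n>R$.

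**Proposition 3.** *Assume (A.1)–(A.3), and let $\mu_0^n\to\mu_0$ in $W_2$. For all $R>e(\mu_0)$ and $\delta>0$ there is $c>0$ such that, for large $n$, with probability at least $1-e^{-cn}$,*
$$W_2(\mu_t^n,\nu_t)\le\delta\quad\text{for all }t\le\min\{T_R,e^{cn}\}.$$

*Proof.* Regard a vector as a random variable of a uniform index $i$, so that its norm is $\|\boldsymbol z\|=|\boldsymbol z|/\sqrt n$.

*Step 1: a Brownian representation.* Put $\boldsymbol z_k=\boldsymbol x_k-\boldsymbol\xi$ and $s_k^2=\sigma^2+\|\boldsymbol z_k\|^2$. Given the past, the residual in (1) equals $s_k\gamma_k$ with $\gamma_k$ standard normal. Gaussian conditioning gives
$$\boldsymbol a_k=-\frac{\gamma_k\boldsymbol z_k}{\sqrt n\,s_k}+(I-c_k\Pi_k)\boldsymbol g_k.$$
Here $\Pi_k$ projects onto $\boldsymbol z_k$, the number $c_k\in[0,1]$ is determined by the past, and $\boldsymbol g_k$ is standard normal and independent of $\gamma_k$ and the past.

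By the strong Markov property, we may realize $\tau s_k\gamma_k\boldsymbol g_k/\sqrt n$ as an increment of one $n$-dimensional Brownian motion $\boldsymbol W$, along the clock $\Theta_{k+1}=\Theta_k+h\tau s_k^2\gamma_k^2$. Then
$$\tilde{\boldsymbol x}_k-\boldsymbol x_k=-h\boldsymbol z_k+\boldsymbol W(\Theta_{k+1})-\boldsymbol W(\Theta_k)+\boldsymbol\epsilon_k,\tag{21}$$
where the $\boldsymbol\epsilon_k$ are martingale differences satisfying
$$\|\boldsymbol\epsilon_k\|\le hs_k\big(|\gamma_k^2-1|+|\gamma_k|\,|\Pi_k\boldsymbol g_k|\big).$$

*Step 2: concentration.* Fix a large $T$ and a small $\eta$, and put $L=2+\tau(\sigma^2+R)T$. Consider a window $[t_0,t_0+T]$ with $t_0=k_0h$, stopped at $T_R$, and an integer $j\ge0$. For large $n$, each of the following events fails with probability at most $Ce^{-c'n}$, uniformly in $k_0$ and $j$.

1. Throughout the window, $\|\sum_{k_0\le l<k}\boldsymbol\epsilon_l\|\le\eta$.
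2. Throughout the window, $|\Theta_k-\Theta_{k_0}-\int_{t_0}^{kh}b_u^2\,du|\le\eta$.
3. The empirical law of $(x_0^i,\xi^i,W^i(j+\cdot)-W^i(j))$ is within $\eta$ of $\mu_0\otimes\text{Wiener}$, in $W_2$ on $\mathbb R^2\times C[0,L]$.

The first two bounds follow from Bernstein's inequality for Hilbert-valued martingales [21, Theorem 3.3]. There are $O(T/h)$ increments, each with conditional $m$th moment at most $m!(Ch)^m$. In the third event, the distance has mean tending to zero and is $\sqrt{L/n}$-Lipschitz in the Cameron–Martin norm, so Gaussian concentration applies.

For small $c$, a union bound gives all these events for $t_0\le e^{cn}$ and $j\le L(e^{cn}+1)$, with probability at least $1-e^{-cn}$. Fix a realization on which they hold.

*Step 3: comparison on a window.* For $t\in[kh,(k+1)h)$, let $X_t=\tilde x_{k-1}^i$, with the convention $\tilde{\boldsymbol x}_{-1}=\boldsymbol x_0$. Then $X_t=x_k^i+O(h)$. Summing (1) and (21) gives
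$$X_t=x_{k_0}^i-\int_{t_0}^tV'_{\xi^i}(X_u)\,du+W^i(\Theta_k)-W^i(\Theta_{k_0})+E_t,$$
with $\|E_t\|\le\eta+C(T)h$.

Use the third event with $j=\lfloor\Theta_{k_0}\rfloor$ to couple the index $i$ with a triple $(\tilde X_0,\tilde\xi,\tilde W)$ of law $\mu_0\otimes\text{Wiener}$. If $t_0>0$, draw $\tilde X_{t_0}$ independently from $\nu_{t_0}(\cdot\mid\tilde\xi)$. Let $\tilde X$ solve the linear equation on the window, driven by the increments of
$$\tilde W\Big(\Theta_{k_0}-j+\int_{t_0}^tb_u^2\,du\Big).$$
The realization is fixed, so this clock is deterministic and $(\tilde X_t,\tilde\xi)$ has law $\nu_t$.

For large $n$, the three events give $X_t-\tilde X_t=Z_t+N_t$, where $\|N_t\|\le\eta':=C(T)\sqrt\eta$ and
$$Z_{t_0}=x_{k_0}^i-\tilde X_{t_0},\qquad\dot Z_t=-V_0'(X_t)+V_0'(\tilde X_t).$$
By (A.1) and (A.2), for $\eta'\le1$,
$$
\begin{aligned}
\tfrac d{dt}\|Z\|^2&\le-2\kappa\|X-\tilde X\|^2+2\eta'\big(\|X-\tilde X\|+2\|\Phi'\|_\infty\big)\\
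&\le-\kappa\|Z\|^2+C\eta'.
\end{aligned}
$$
Also $\|Z_{t_0}\|\le C$, and $\|Z_0\|\le\eta$. These constants $C$ do not depend on $T$.

For $t\le T$, use $t_0=0$. For later $t$, use a window starting within $h$ of $t-T$. In both cases,
$$W_2(\mu_t^n,\nu_t)\le Ce^{-\kappa T/2}+C\sqrt{\eta'}.$$
Choose $T$ large and then $\eta$ small. ∎

On bounded time intervals, Proposition 3, (5) and Grönwall's inequality give $\mu_t^n\to\mu_t$. So (3) is also the scaling limit when $\Phi$ has a kink.

*Proof of Theorem 3.* Apply Proposition 3 with $R=\max\bar e+1$ and tolerance $\delta'$. Let $\bar\nu_t$ solve the same linear equation as $\nu_t$, but start it at the point of the periodic orbit nearest to $\mu_0$. By (5), $W_2(\nu_t,\bar\nu_t)\le C\delta'$ for all $t$. Hence
$$\zeta_t=e_t^n-e(\bar\nu_t)$$
is bounded by $C\delta'$ up to and including the time $\min\{T_R,e^{cn}\}$.

Up to that time, $\bar\nu$ solves the forced equation of Lemma 4, and we may extend $\zeta$ by zero afterward. For small $\delta'$, the lemma gives $e_t^n\le\max\bar e+C\delta'<R$ on this interval. Therefore $T_R>e^{cn}$. The same lemma gives the asserted bound, once $\delta'$ is small enough and $c$ is slightly decreased. ∎

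## VII. Conclusion

Strong convexity of the effective potentials does not by itself make online regularized regression settle. The learning curve converges when $\tau<4\kappa$, twice the range given by contraction. For MCP and SCAD it can be periodic or chaotic once $\tau\ge C_0\kappa$, even with isotropic Gaussian data and an arbitrarily small learning rate. Two questions remain open: the exact critical value of $\tau/\kappa$, and whether these penalties can produce large oscillations from a zero initialization.

## Appendix: Useful Lemmas

**Lemma 5.** *The inequalities (15) hold, and $\mathcal V$ embeds compactly in $\mathcal H$.*

*Proof.* By a cutoff argument it suffices to prove the inequalities for compactly supported $f$. With $u=f/p$, integration by parts gives
$$a(f)=\int p\,(u'-U'u)^2=\int p\,(u')^2+\int p\,u^2\,U''(dy).$$
Convexity of $U$ gives the first inequality. Since $U'f=pu'-f'$, it follows that $\|U'f\|_{\mathcal H}\le2a(f)^{1/2}$. As $|U'|\to\infty$ at infinity, this bound and Rellich's theorem give compactness.

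A log-concave density on the line satisfies the Poincaré inequality with constant $12\operatorname{Var}(p)$ [22]. Choose $w$ with $w'=u$ and $\int wp=0$. Then
$$\|f\|_{\mathcal H}^2=-\int f'w\le a(f)^{1/2}\big(12\operatorname{Var}(p)\big)^{1/2}\|f\|_{\mathcal H},$$
which is the second inequality. ∎

**Lemma 6.** *Estimate (18) holds. Moreover, $J_0^\alpha(0)\sim4/\alpha^2$ as $\alpha\to+\infty$, and $J_0^\alpha(0)\sim2/|\alpha|$ as $\alpha\to-\infty$.*

*Proof.* Fix $\alpha$ and $m\ge1$. The function $J_{m-1}$ is the Laplace transform of a nonnegative, nonzero integrable function. So $|J_{m-1}(z)|<J_{m-1}(0)$ for $z\ne0$ in the closed right half-plane, and $J_{m-1}(z)\to0$ at infinity there. By (17), $J_m$ has no zero in this half-plane and $zJ_m(z)\to J_{m-1}(0)$. Hence $|J_m(z)|\asymp1/(1+|z|)$. This covers $\alpha=1$.

Let $E$ be a standard exponential variable, and let $T_*$ be the time at which $E-s+\sqrt2B_s$ hits zero. By Brownian scaling,
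$$(\alpha Y,\alpha^2T)\to(E,T_*)\ \text{ as }\alpha\to+\infty,\qquad(Y,\alpha^2T)\to(1,T_*)\ \text{ as }\alpha\to-\infty.$$
The convergence holds in law and with all moments, because the rescaled distance to the attracting endpoint is stochastically dominated by $E$, and $\alpha^2T$ by $T_*$.

It follows that $\alpha^{2m}J_m^\alpha(\alpha^2z)/J_0^\alpha(0)$ converges uniformly on $\operatorname{Re}z\ge0$, for $0\le m\le3$. The first paragraph applies to the limit functions. Uniform convergence then gives (18) for bounded rescaled $z$, and (17) gives it for large $z$. The two asymptotic formulas follow from $\mathbf E[T_*\mid E]=E$. ∎

**Lemma 7.** *Let $D(s)$ be measurable with $|D-1|\le1/2$, and let $f$ solve one component of*
$$\partial_sf=-Hf+(D-1)(p'+f'').$$
*Let $F_*$ be the distribution function of $p$. If $F_*+f(0)$ is a distribution function, then $F_*+f(s)$ is the distribution function of the diffusion in (10) with this $D$. If $f$ is defined and bounded on all of $\mathbb R$, then $F_*+f(s)$ is always a distribution function.*

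*Proof.* Let $w$ be the difference between $F_*+f$ and the distribution function of the diffusion. It solves $\partial_sw=Dw''+U'w'$, and both $w$ and $U'w'$ are integrable over bounded time intervals. Kato's inequality gives
$$\tfrac d{ds}\int|w|\le\int U'\,|w|'=-\int|w|\,U''(dy)\le0.$$
Since $w(0)=0$, this proves the first claim.

By (15), the difference $g$ of two solutions satisfies
$$\tfrac d{ds}\|g\|_{\mathcal H}^2\le-a(g)\le-c\|g\|_{\mathcal H}^2.$$
A bounded entire solution is thus the limit, as $T\to\infty$, of the solutions started from $0$ at time $-T$. So $F_*+f(s)$ is nondecreasing. As $(1+|y|)f(s)$ is integrable, it is a distribution function with finite second moment. ∎

## References

[1] C. Wang, J. Mattingly, and Y. M. Lu, "Scaling limit: Exact and tractable analysis of online learning algorithms with applications to regularized regression and PCA," arXiv:1712.04332, 2017.

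[2] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, vol. 38, 2010.

[3] J. Fan and R. Li, "Variable selection via nonconcave penalized likelihood and its oracle properties," *J. Amer. Statist. Assoc.*, vol. 96, 2001.

[4] C. Paquette, E. Paquette, B. Adlam, and J. Pennington, "Homogenization of SGD in high-dimensions: Exact dynamics and generalization properties," arXiv:2205.07069, 2022.

[5] A. Dieuleveut, A. Durmus, and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Ann. Statist.*, vol. 48, 2020.

[6] F.-Y. Wang, "Distribution dependent SDEs for Landau type equations," *Stochastic Process. Appl.*, vol. 128, 2018.

[7] A. Eberle, A. Guillin, and R. Zimmer, "Quantitative Harris type theorems for diffusions and McKean–Vlasov processes," arXiv:1606.06012, 2016.

[8] K. Bashiri, "On the long-time behaviour of McKean–Vlasov paths," arXiv:2001.09106, 2020.

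[9] M. Scheutzow, "Noise can create periodic behavior and stabilize nonlinear diffusions," *Stochastic Process. Appl.*, vol. 20, 1985.

[10] Q. Cormier, "On the stability of the invariant probability measures of McKean–Vlasov equations," arXiv:2201.11612, 2022.

[11] Q. Cormier, E. Tanré, and R. Veltz, "Hopf bifurcation in a mean-field model of spiking neurons," *Electron. J. Probab.*, vol. 26, 2021.

[12] R. A. Smith, "Some applications of Hausdorff dimension inequalities for ordinary differential equations," *Proc. Roy. Soc. Edinburgh A*, vol. 104, 1986.

[13] M. Y. Li and J. S. Muldowney, "On R. A. Smith's autonomous convergence theorem," *Rocky Mountain J. Math.*, vol. 25, 1995.

[14] A. Arneodo, P. Coullet, E. Spiegel, and C. Tresser, "Asymptotic chaos," *Physica D*, vol. 14, 1985.

[15] S. Ibáñez and J. A. Rodríguez, "Shil'nikov configurations in any generic unfolding of the nilpotent singularity of codimension three on $\mathbb R^3$," *J. Differential Equations*, vol. 208, 2005.

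[16] H. Tanaka, "Limit theorems for certain diffusion processes with interaction," in *Stochastic Analysis (Katata/Kyoto, 1982)*, North-Holland, 1984.

[17] J. E. Marsden and M. McCracken, *The Hopf Bifurcation and Its Applications*. Springer, 1976.

[18] X.-Y. Chen, J. K. Hale, and B. Tan, "Invariant foliations for $C^1$ semigroups in Banach spaces," *J. Differential Equations*, vol. 139, 1997.

[19] D. Wilczak, "The existence of Shilnikov homoclinic orbits in the Michelson system: A computer assisted proof," *Found. Comput. Math.*, vol. 6, 2006.

[20] L. P. Shilnikov, "A contribution to the problem of the structure of an extended neighborhood of a rough equilibrium state of saddle-focus type," *Math. USSR-Sbornik*, vol. 10, 1970.

[21] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[22] S. G. Bobkov, "Isoperimetric and analytic inequalities for log-concave probability measures," *Ann. Probab.*, vol. 27, 1999.
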